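# Nonlinear Optimization: A Short Proof of the Characterization of Structural Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization of a $C^2$-function on a compact subset of $\mathbb R^n$ defined by finitely many $C^2$ equality and inequality constraints. By a theorem of Guddat, Jongen and Weber, such a problem is structurally stable in the strong $C^2$-topology exactly when three conditions hold: the Mangasarian–Fromovitz constraint qualification is satisfied on the feasible set, all Kuhn–Tucker points are strongly stable, and their values are distinct. We give a short proof of both implications, starting from Kojima's second order criterion for strong stability. Sufficiency is derived from one explicit local homeomorphism, with saddle points treated as families of minima. Necessity is obtained by counting the points at which no continuous descent is possible.

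**AMS Subject Classification.** 90C31.

**Key words.** Structural stability, lower level set, Mangasarian–Fromovitz constraint qualification, strong stability.

## 1. Introduction, Main Result

A *problem* is a triple $P=(f,H,G)$ of $C^2$-maps on $\mathbb R^n$. Here $f$ is real valued, $H=(h_1,\dots,h_m)$ with $m<n$, and $G=(g_j)_{j\in J}$ with $J$ finite. Its feasible set and its lower level sets are

$$M(P)=\{x\mid H(x)=0,\ G(x)\ge 0\},\qquad \mathcal L^t(P)=\{x\in M(P)\mid f(x)\le t\}.$$

**DEFINITION 1.1.** Problems $P$ and $\tilde P$ are *equivalent* if

$$\phi_t(\mathcal L^t(P))=\mathcal L^{\psi(t)}(\tilde P)\qquad(t\in\mathbb R)$$

for an increasing homeomorphism $\psi$ of $\mathbb R$ and homeomorphisms $\phi_t$ of $\mathbb R^n$, with $\phi_t(x)$ continuous in $(t,x)$.

By invariance of domain, $(t,x)\mapsto(\psi(t),\phi_t(x))$ is then a homeomorphism of $\mathbb R^{n+1}$. So equivalences can be inverted as well as composed.

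**DEFINITION 1.2.** The problem $P$ is *structurally stable* if it is equivalent to all problems in some strong $C^2$-neighbourhood. A basic such neighbourhood consists of all $P+\delta$ with $|\delta(x)|+|D\delta(x)|+|D^2\delta(x)|<\varepsilon(x)$ everywhere, where $\varepsilon$ is continuous and positive.

**MAIN THEOREM** (Guddat and Jongen [3]; Jongen and Weber [7]). *Let $M(P)$ be compact. Then $P$ is structurally stable if and only if:*

- **C1.** *MFCQ holds throughout $M(P)$;*
- **C2.** *all Kuhn–Tucker points of $P$ are strongly stable;*
- **C3.** *$f$ is injective on the set of Kuhn–Tucker points.*

The terms have the following meaning. For feasible $x$ put $J_0=J_0(x)=\{j\mid g_j(x)=0\}$. The *active* constraints are the $h_i$ and the $g_j$ with $j\in J_0$.

**DEFINITION 1.3.** *LICQ* holds at a feasible point $x$ if the active gradients are linearly independent. *MFCQ* holds if $DH(x)$ has rank $m$ and some $\xi\in\ker DH(x)$, called an *MF-vector*, satisfies $Dg_j(x)\xi>0$ for all $j\in J_0$. We call $x$ a *Fritz John (FJ) point* if there is a nontrivial relation

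$$\mu_0Df(x)=\sum_i\lambda_iDh_i(x)+\sum_{j\in J_0}\mu_jDg_j(x),\qquad \mu_0\ge0,\ \mu_j\ge 0. \tag{1.1}$$

It is a *Kuhn–Tucker (KT) point* if one can take $\mu_0=1$.

**DEFINITION 1.4.** A KT point $\bar x$ is *strongly stable* if there is $\bar\rho>0$ with the following property. For each $\rho\in(0,\bar\rho]$, every problem sufficiently $C^2$-close to $P$ on $B(\bar x,\bar\rho)$ has exactly one KT point in $B(\bar x,\bar\rho)$, and this point lies in $B(\bar x,\rho)$.

This is Kojima's definition. In [7] the perturbation is measured on the smaller ball, evidently by a misprint.

For multipliers $(\lambda,\mu)$ with $\mu_0=1$ at $\bar x$, put $L=f-\sum\lambda_ih_i-\sum\mu_jg_j$ and $J_+=\{j\in J_0\mid\mu_j>0\}$. For $\tilde J\subset J_0$, let $T(\tilde J)$ be the common kernel of $DH(\bar x)$ and the $Dg_j(\bar x)$, $j\in\tilde J$.

**THEOREM 1.5** (Kojima [8]). *Let MFCQ hold at the KT point $\bar x$.*

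(i) *If LICQ holds, $\bar x$ is strongly stable if and only if the restrictions of $D^2L(\bar x)$ to the spaces $T(\tilde J)$, $J_+\subset\tilde J\subset J_0$, have nonzero determinants of one sign. The determinant on the zero space is $1$.*

(ii) *If LICQ fails, $\bar x$ is strongly stable if and only if $D^2L(\bar x)$ is positive definite on $T(J_+)$ for every choice of multipliers.*

Besides this algebraic criterion, which [7] also uses, we need only textbook results: Motzkin's theorem of the alternative, the standard optimality conditions, invariance of domain, Brouwer's fixed point theorem and Sard's theorem.

Necessity was proved in [3] by perturbation arguments and algebraic topology, and sufficiency in [7]. The local part of [7] distinguishes cases according to the index of a KT point and its position before and after perturbation. It implants auxiliary interior critical points and reduces the dimension by hyperplane sections. For the nondegenerate case under LICQ see [6, Theorem 6.3.1], and for a semi-infinite extension see [11, Section 2.3].

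Our proof of sufficiency needs no flows, no implantation and no induction on the dimension. It rests on three observations.

1. Under MFCQ, the equality constraints and the *minimum* of the active inequality constraints are part of a topological coordinate system. Comparing two such systems gives an explicit homeomorphism.
2. At a minimum, the lower level sets shrink to a point. Homeomorphisms supported near these sets therefore extend to the critical level without any estimate.
3. At a saddle point, the concave variables can serve as parameters of a family of minima.

Several ingredients are borrowed. From [7] we take the normalization of the critical values and the treatment of $f\le t$ as one more constraint. Proposition 3.2 is a parametric form of the stability theorem for feasible sets in [4]. Its proof combines fragmentation by a partition of unity (cf. [9]) with the usual gluing argument for bundles (cf. [2]). In Section 5, the descent notion is a variant of the weak slope [1], the genericity argument is that of [10], and the normal form at a failure of MFCQ is modelled on the singularities of Types 4 and 5 in [5].

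Sections 2–4 prove sufficiency, and Section 5 proves necessity.

## 2. Reduction to Fixed Kuhn–Tucker Points and Values

A *cutoff* is a smooth, compactly supported function with values in $[0,1]$. For an open ball $W$, we write $aW$ for the concentric ball scaled by $a$. For a bounded open set $U$, let $\mathcal H(U)$ be the group of homeomorphisms of the ambient space that fix every point outside $U$. With uniform convergence it is a topological group.

A *system* is a pair $c=(H,G)$ of $C^1$-maps. Its feasible set $M(c)$ is the zero set of

$$\omega_c=|H|+\sum_j\max(0,-g_j).$$

Auxiliary problems and systems may have as many equations as variables, and a ball in $\mathbb R^0$ is a point. Three elementary facts will be used repeatedly.

**(F1)** By Motzkin's theorem, MFCQ fails exactly when (1.1) has a nontrivial solution with $\mu_0=0$. The set $\mathcal L^t(P)$ is the feasible set of the system $(H;G,t-f)$. If $P$ satisfies MFCQ at $x\in\mathcal L^t(P)$, then so does this system, unless $x$ is a KT point with $f(x)=t$.

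**(F2)** A compact set containing no FJ point keeps this property when the data and their first derivatives change little on it. To see this, normalize the multipliers and pass to a limit. The same holds for points violating MFCQ, and for feasible points.

**(F3)** Since perturbations can be cut off, strong stability is a local property. If $W$ is a small ball centred at a strongly stable point, every problem sufficiently $C^2$-close to $P$ on $2\overline W$ has exactly one KT point in $\overline W$. This point tends to the centre as the problem tends to $P$.

From now on $M(P)$ is compact. Fix an open ball $B$ with $M(P)\subset\frac12B$. As $\omega_{(H,G)}>0$ off $M(P)$, the problems in a small strong neighbourhood have their feasible sets in $\frac12B$. Conversely, a $C^2$-small perturbation supported in $B$ is small in the strong topology. Unless stated otherwise, "small" and "close" refer to the $C^2$-norm on the compact set in question.

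Until the end of Section 4, assume C1–C3. The KT points are isolated by C2, and they form a compact set by C1 and (F2). Denote them by $x_1,\dots,x_l$, and put $t_i=f(x_i)$.

**LEMMA 2.1.** *Let $\varepsilon>0$. Every $\tilde P$ in a sufficiently small strong neighbourhood of $P$ is equivalent to a problem $P+\delta$ such that $\delta$ is supported in $\frac34B$, $\|\delta\|_{C^2}<\varepsilon$, and each $x_i$ is a KT point of $P+\delta$ with value $t_i$.*

*Proof.* By C2, $\tilde P$ has KT points $\tilde x_i$ that tend to $x_i$ as $\tilde P\to P$. Fix cutoffs $\chi_i$ with disjoint supports in $\frac12B$ and $\chi_i=1$ near $x_i$. By C3 we can also fix cutoffs $\eta_i$ on $\mathbb R$ with disjoint supports and $\eta_i=1$ near $t_i$. The maps

$$S(x)=x+\sum_i\chi_i(x)(\tilde x_i-x_i),\qquad \psi(t)=t+\sum_i\eta_i(t)\big(t_i-\tilde f(\tilde x_i)\big)$$

are diffeomorphisms close to the identity. Hence $P'=(\psi\circ\tilde f\circ S,\tilde H\circ S,\tilde G\circ S)$ is equivalent to $\tilde P$ and close to $P$ on $\overline B$. It has the KT points $x_i$ with values $t_i$.

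Put $\delta=\beta\cdot(P'-P)$, where $\beta$ is a fixed cutoff supported in $\frac34B$ and equal to $1$ on $\frac12B$. Then $P'$ and $P+\delta$ agree on $\frac12B$, and neither has a feasible point elsewhere. □

## 3. Construction Away from the Kuhn–Tucker Points

In this section systems are compared in the $C^1$-norm.

**LEMMA 3.1.** *Let the system $c^0$ satisfy MFCQ at $x_0\in M(c^0)$, and let $U$ be a sufficiently small open ball centred at $x_0$. To any systems $c,c'$ that are close enough to $c^0$ on $\overline U$ and agree outside a compact subset of $U$, one can assign $\theta(c,c')\in\mathcal H(U)$ carrying $M(c)$ onto $M(c')$. The assignment is continuous, and $\theta(c,c)=\mathrm{id}$.*

*Proof.* Let $J_0$ be the active index set of $c^0$ at $x_0$. The other inequality constraints are positive on $\overline U$ for all systems considered.

Suppose $J_0\neq\emptyset$, and let $\xi$ be a unit MF-vector. Choose a linear map $\Pi:\mathbb R^n\to\mathbb R^{n-m-1}$ with $\ker DH^0(x_0)\cap\ker\Pi=\mathbb R\xi$, and put

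$$F_c=\Big(H,\ \min_{j\in J_0}g_j,\ \Pi\Big):\overline U\to\mathbb R^n. \tag{3.1}$$

We claim that $F_c$ is injective. Suppose $F_c(x)=F_c(y)$ with $x\ne y$, and let $\eta=(y-x)/|y-x|$. Then $\Pi\eta=0$. By the mean value theorem, $DH^0(x_0)\eta$ is as small as we wish if $U$ is small and $c$ is close to $c^0$. Thus $\eta$ is close to $\xi$ or to $-\xi$. Along the segment from $x$ to $y$, the functions $g_j$, $j\in J_0$, then all increase strictly or all decrease strictly. So does their minimum, a contradiction.

If $J_0=\emptyset$, take $F_c=(H,\Pi)$, where $\Pi$ is linear and $(DH^0(x_0),\Pi)$ is invertible. This map is injective because no unit vector $\eta$ has $\Pi\eta=0$ and $DH^0(x_0)\eta$ small.

By invariance of domain, $F_c(U)$ is open with boundary $F_c(\partial U)$. The connected set $F_{c'}(U)$ meets $F_c(U)$ and avoids $F_{c'}(\partial U)=F_c(\partial U)$. It is therefore contained in $F_c(U)$, and by symmetry the two sets are equal. So

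$$\theta(c,c')=F_{c'}^{-1}\circ F_c$$

is a homeomorphism of $\overline U$ fixing $\partial U$, which we extend by the identity. Feasibility can be read off from the value of (3.1), so $M(c)$ goes onto $M(c')$. Continuity in $(c,c')$ follows from the compactness of $\overline U$ and the injectivity of $F_{c'}$. □

**PROPOSITION 3.2.** *Let $T$ be an open subset of a Euclidean space, $W$ an open ball, and $K\subset W$ compact. Let $c_{\tau,s}$, $(\tau,s)\in T\times[0,1]$, be a continuous family of systems on $\overline W$, independent of $s$ outside $K$. Assume that $c_{\tau,s}$ satisfies MFCQ at every $x\in M(c_{\tau,s})\cap K$, and let $V\subset T\times W$ be an open set containing all these pairs $(\tau,x)$. Then there is a continuous map $\tau\mapsto\theta_\tau\in\mathcal H(W)$ such that*

(a) *$\theta_\tau(M(c_{\tau,0}))=M(c_{\tau,1})$;*

(b) *$\theta_\tau(x)=x$ whenever $(\tau,x)\notin V$;*

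(c) *$\theta_\tau=\mathrm{id}$ whenever $c_{\tau,s}$ does not depend on $s$.*

*Proof. Step 1: nearby parameters.* Fix $(\tau_0,s_0)$ and put $c^0=c_{\tau_0,s_0}$. Cover $M(c^0)\cap K$ by balls $U_1,\dots,U_r$ as in Lemma 3.1, with $\{\tau_0\}\times\overline U_k\subset V$. Choose cutoffs $\chi_k$ supported in $U_k$ whose sum is $1$ on an open neighbourhood $N$ of $M(c^0)\cap K$.

For $(\tau,s)$ and $(\tau,s')$ near $(\tau_0,s_0)$, put $c=c_{\tau,s}$, $c'=c_{\tau,s'}$ and

$$c_k=c+(\chi_1+\dots+\chi_k)(c'-c),\qquad k=0,\dots,r.$$

These systems are close to $c^0$, and Lemma 3.1 applies in $U_k$ to the pair $c_{k-1},c_k$. Moreover $M(c_r)=M(c')$. Indeed, these two systems agree outside the compact set $K\setminus N$, where neither has a feasible point.

Composition gives a homeomorphism carrying $M(c_{\tau,s})$ onto $M(c_{\tau,s'})$. It is continuous in $(\tau,s,s')$, satisfies (b), and is the identity if $c=c'$.

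*Step 2: gluing.* By compactness, each $\tau_0$ has a neighbourhood $T_0$ for which $[0,1]$ splits into finitely many intervals covered by Step 1. Composing, we get a continuous family $\theta(\tau,s)\in\mathcal H(W)$ on $T_0\times[0,1]$. It carries $M(c_{\tau,0})$ onto $M(c_{\tau,s})$ and satisfies (b) and (c).

Take a locally finite partition of unity $\rho_1,\rho_2,\dots$ on $T$ subordinate to such neighbourhoods, with corresponding families $\theta_1,\theta_2,\dots$. Put $\sigma_i=\rho_1+\dots+\rho_i$ and $\sigma_0=0$. The map

$$\theta_i(\tau,\sigma_i(\tau))\circ\theta_i(\tau,\sigma_{i-1}(\tau))^{-1}$$

is the identity where $\rho_i(\tau)=0$, so it extends continuously to all of $T$. It carries $M(c_{\tau,\sigma_{i-1}(\tau)})$ onto $M(c_{\tau,\sigma_i(\tau)})$. Let $\theta_\tau$ be the locally finite composition of these maps, applied in the order $i=1,2,\dots$. □

**COROLLARY 3.3.** *Let $\chi$ be a cutoff equal to $1$ near $x_1,\dots,x_l$. For all sufficiently small $\delta$ supported in $\frac34B$, the problems $P+\chi\delta$ and $P+\delta$ are equivalent.*

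*Proof.* The segment $(f_s,H_s,G_s)$ joining these problems is independent of $s$ outside a fixed compact set $K\subset B$ that contains no $x_i$. By C1 and (F2), no problem on the segment has an FJ point in $K$. By (F1), Proposition 3.2 applies to $c_{t,s}=(H_s;G_s,t-f_s)$, with $T=\mathbb R$, $W=B$ and $V=T\times W$. □

## 4. Construction Near the Kuhn–Tucker Points

We first separate the concave variables from the others.

**LEMMA 4.1.** *Let $\bar x$ be a strongly stable KT point of a problem satisfying MFCQ at $\bar x$. There are $C^2$-coordinates $(z,w)$ centred at $\bar x$, where $z$ may be absent, with these properties.*

(a) *For the problem $Q^0$ obtained by putting $z=0$, the origin satisfies MFCQ and is both a strongly stable KT point and a strict local minimizer.*

(b) *If $z$ is present, the active constraints are the components of a surjective linear map $\ell(w)$. Moreover $D_zf(0)=0$, and $D_z^2f(0)$ is negative definite.*

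*Proof.* By the second order sufficient condition, a KT point is a strict local minimizer if $D^2L$ is positive definite on $T(J_+)$. If LICQ fails, Theorem 1.5(ii) therefore gives the assertion with $z$ absent.

If LICQ holds, choose coordinates centred at $\bar x$ in which the active constraints are linear. Since $DL(\bar x)=0$, the criterion in Theorem 1.5(i) is unaffected. Now $D^2L(0)=D^2f(0)=:A$.

Pass from $T(J_0)$ to $T(J_+)$ by deleting one index at a time. Each step raises the dimension by one, so it raises the number of negative eigenvalues of $A$ by zero or one. The common sign of the determinants excludes one. Hence a maximal negative definite subspace $X\subset T(J_0)$ is also maximal in $T(J_+)$.

Let $Y$ be the $A$-orthogonal complement of $X$ in $\mathbb R^n$, and take $z\in X$, $w\in Y$. Then (b) holds, and $A$ is positive definite on $Y\cap T(J_+)$. So (a) follows from Theorem 1.5(i) and the second order sufficient condition. □

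Let $Q^0$ be as in (a). Take a small ball $W$ centred at $0$, and consider problems $Q$ on $2\overline W$. For $Q$ close to $Q^0$ we have:

$$\begin{gathered}\text{MFCQ holds on }M(Q)\cap\overline W,\text{ and }Q\text{ has exactly one KT point }w(Q)\text{ in }\overline W.\\ \text{This point lies in }\tfrac14W\text{ and is the only minimizer of }Q\text{ on }\overline W.\end{gathered}\tag{4.1}$$

Indeed, (F2) and (F3) give everything except minimality, and they also give $w(Q)\to0$ as $Q\to Q^0$. Since $0$ is a strict minimizer of $Q^0$, all feasible points of $Q$ on $\partial W$ have larger values than $w(Q)$. So every minimizer on $\overline W$ is interior, and hence is a KT point.

By uniqueness and (F2), $w(Q)$ and the minimum value $v(Q)$ are continuous in $Q$. Fix a cutoff $\chi$ supported in $\frac12W$ and equal to $1$ on $\frac14W$.

**LEMMA 4.2.** *There is $\varepsilon>0$ with the following property. Let $Q_z,Q'_z$ be problems within $\varepsilon$ of $Q^0$, depending continuously on $z$ in an open subset of $\mathbb R^k$, $k\ge0$. Suppose that they agree outside $\frac12W$ and that $v(Q_z)=v(Q_z')=:v(z)$. Then there is a continuous family $\theta_{z,t}\in\mathcal H(W)$, $t\in\mathbb R$, with*

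$$\theta_{z,t}(\mathcal L^t(Q_z))=\mathcal L^t(Q'_z),$$

*and $\theta_{z,t}=\mathrm{id}$ whenever $Q_z=Q_z'$.*

*Proof.* Let $R_{z,s}=(1-s)Q_z+sQ'_z$. Subtract $(v(R_{z,s})-v(z))\chi$ from its objective, and call the result $Q_{z,s}=(f_{z,s},H_{z,s},G_{z,s})$. For small $\varepsilon$ these problems satisfy (4.1). They join $Q_z$ to $Q'_z$. Since $\chi=1$ on $\frac14W$, the correction does not move the KT point, so they all have minimum value $v(z)$.

The maps $S_{z,s}(w)=w+\chi(w)\,w(Q_{z,s})$ are diffeomorphisms sending $0$ to the minimizer. Consider the systems

$$c_{z,t,s}=(H_{z,s};\,G_{z,s},\,t-f_{z,s})\circ S_{z,s}$$

on $\overline W$. They are independent of $s$ outside $\frac12\overline W$. Their feasible sets are empty for $t<v(z)$ and equal to $\{0\}$ for $t=v(z)$. For $t>v(z)$ they satisfy MFCQ, by (4.1) and (F1).

Apply Proposition 3.2 with $K=\frac12\overline W$, $T=\{(z,t)\mid t>v(z)\}$ and

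$$V=\{(z,t,w)\in T\times W\mid \omega_{c_{z,t,s}}(w)<t-v(z)\text{ for some }s\}.$$

Call the resulting homeomorphisms $\vartheta_{z,t}$, and put $\vartheta_{z,t}=\mathrm{id}$ for $t\le v(z)$.

This family is continuous. To check this, let $(z,t)\in T$ tend to $(z_0,v(z_0))$. By the choice of $V$, any limit of points moved by $\vartheta_{z,t}$ is feasible for some $c_{z_0,v(z_0),s}$, and so equals $0$. The set of moved points thus shrinks to $0$. As this set is invariant under $\vartheta_{z,t}$, the maps tend uniformly to the identity.

Now $\theta_{z,t}=S_{z,1}\circ\vartheta_{z,t}\circ S_{z,0}^{-1}$ has the required properties. □

**PROPOSITION 4.3.** *Let $\bar x$ be one of the $x_i$, and let $U$ be a bounded open neighbourhood of $\bar x$. There is a compact neighbourhood $K\subset U$ of $\bar x$ with the following property. Suppose that $P'$ agrees with $P$ outside $K$, is sufficiently close to $P$, and has $\bar x$ as a KT point with value $f(\bar x)$. Then there is a continuous family $\phi_t\in\mathcal H(U)$ with $\phi_t(\mathcal L^t(P))=\mathcal L^t(P')$ for all $t$.*

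*Proof.* We use the coordinates of Lemma 4.1. If $z$ is absent, take $K=\frac14\overline W$ and apply Lemma 4.2 to $P$ and $P'$, with $k=0$.

Suppose that $z$ is present. Choose $W$ and a ball $Z$ centred at $z=0$ so small that $\overline Z\times2\overline W$ lies in $U$ and in the chart. We also require that, on this set, $D_z^2f$ is negative definite and the inactive constraints are positive. Those constraints can then be ignored. Keeping $W$ fixed, we shrink $Z$ as needed below. Finally we put $K=\frac12\overline Z\times\frac14\overline W$ and take $P'$ close to $P$.

*Step 1: fixing the constraints.* The constraints of $P'$ are $\ell(w)+e(z,w)$, with $e$ small and supported in $K$. Let $R$ be a linear right inverse of $\ell$. Then

$$\Theta(z,w)=(z,w+Re(z,w))$$

is a $C^2$-diffeomorphism close to the identity and equal to it outside $K$. It transforms the constraints of $P'$ into $\ell$. Replacing $P'$ by $P'\circ\Theta^{-1}$, we may assume that only the objective $f'$ differs from $f$. The KT point of $P'$ now has the form $(0,w')$, with $w'\in\frac14\overline W$.

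*Step 2: matching the minimum values.* For $z\in\overline Z$, the problems in $w$ with objectives $f(z,\cdot)$ and $f'(z,\cdot)$ satisfy (4.1). Let $v(z)$ and $v'(z)$ be their minimum values. These are minima of concave functions of $z$ over a fixed set of $w$, so $v$ and $v'$ are concave. They are continuous and agree outside $\frac12\overline Z$.

By (4.1), $v'(0)=f'(0,w')=f(\bar x)=v(0)$. Since $D_zf'(0,w')=0$, strict concavity gives

$$v'(z)\le f'(z,w')<v'(0)\qquad(z\neq0).$$

The same argument applies to $v$. Thus on each radius of $\overline Z$, both $v$ and $v'$ decrease strictly, with the same initial and the same final value.

So there is a unique bijection $\kappa$ of $\overline Z$ that preserves each radius and satisfies $v'\circ\kappa=v$. Its graph is closed, so it is a homeomorphism. It is the identity outside $\frac12\overline Z$. Put

$$\Lambda(z,w)=\big(z+\chi(w)(\kappa(z)-z),\ w\big).$$

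For fixed $w$, this map is strictly increasing on each radius and fixes its endpoints. Hence $\Lambda\in\mathcal H(Z\times W)$. It preserves the constraints.

*Step 3: matching the fibres.* Let $Q_z$ and $Q_z'$ have the constraints $\ell$ and the objectives $f(z,\cdot)$ and $(f'\circ\Lambda)(z,\cdot)$. They are $C^2$ in $w$ and depend continuously on $z$. The $w$-derivatives of $\chi(w)(\kappa(z)-z)$ up to order two are $O(\operatorname{diam}Z)$, whatever $\kappa$ is. So both problems are within $\varepsilon$ of $Q^0$, provided that $Z$ is small and $P'$ is close to $P$.

They agree outside $\frac12W$, and everywhere if $z\notin\frac12\overline Z$. On $\frac14W$ the objective of $Q_z'$ is $f'(\kappa(z),\cdot)$. By (4.1), its minimum value is therefore $v'(\kappa(z))=v(z)$. Lemma 4.2 now provides $\theta_{z,t}$, and

$$\phi_t(z,w)=\Lambda\big(z,\theta_{z,t}(w)\big),$$

extended by the identity, carries $\mathcal L^t(P)$ onto $\mathcal L^t(P')$. □

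*Proof of sufficiency.* Choose disjoint bounded open neighbourhoods $U_i$ of the $x_i$, and sets $K_i\subset U_i$ as in Proposition 4.3. Take cutoffs $\chi_i$ supported in $K_i$ and equal to $1$ near $x_i$.

By Lemma 2.1 it suffices to treat $P+\delta$ with $\delta$ as described there. Proposition 4.3 applies to each $P+\chi_i\delta$. The resulting homeomorphisms have disjoint supports, so their composition shows that $P$ is equivalent to $P+(\sum_i\chi_i)\delta$. By Corollary 3.3, this problem is equivalent to $P+\delta$. □

## 5. Necessity of the Three Conditions

For any problem $P$, put $E(P)=\{(t,x)\mid x\in\mathcal L^t(P)\}$, and call $t$ the *level* of $(t,x)$.

**DEFINITION 5.1.** A *descent* at $p\in E(P)$ is a continuous map $\Gamma:\mathcal U\times[0,1]\to E(P)$, where $\mathcal U$ is a neighbourhood of $p$ in $E(P)$, such that $\Gamma(q,0)=q$ and $\Gamma(q,\sigma)$ has lower level than $q$ for $\sigma>0$. The point $p$ is *essential* if there is no descent at $p$.

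This is a local notion. An equivalence maps $E(P)$ homeomorphically onto $E(\tilde P)$ and preserves the order of levels. It therefore preserves both the number of essential points and the number of their levels.

**LEMMA 5.2.** (a) *If $(t,x)$ is essential, then $t=f(x)$ and $x$ is an FJ point.*

(b) *If $x$ is a strongly stable KT point satisfying MFCQ, then $(f(x),x)$ is essential.*

(c) *If $x$ is a KT point and $DH(x)$ has rank $m$, then $(f(x),x)$ can be made essential by an arbitrarily small perturbation supported arbitrarily near $x$.*

*Proof.* (a) If $t>f(x)$, lowering $t$ is a descent. Suppose that $t=f(x)$ and $x$ is not an FJ point. By (F1), the system $(H;G,t-f)$ has an MF-vector at $x$. Projecting it orthogonally onto $\ker DH(y)$ gives a $C^1$ vector field near $x$. Its flow $\varphi_\sigma$ preserves feasibility for small $\sigma\ge0$ and strictly decreases $f$. So, for small $\varepsilon>0$,

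$$\Gamma((t',y),\sigma)=\big(t'+f(\varphi_{\varepsilon\sigma}(y))-f(y),\ \varphi_{\varepsilon\sigma}(y)\big)$$

is a descent.

(b) Use the coordinates of Lemma 4.1, and suppose that $\Gamma$ is a descent at $(f(0),0)$. For small $r>0$ and $|z|\le r$, the point $(z,0)$ is feasible, and $f(z,0)<f(0)$ unless $z=0$. Hence all the points

$$\Gamma\big((f(z,0),(z,0)),\ r-|z|\big),\qquad |z|\le r,$$

have level below $f(0)$. Their $z$-component is a continuous map that equals the identity on $|z|=r$. By Brouwer's theorem it has a zero; this is trivial if $z$ is absent. We obtain feasible points $(0,w)$, arbitrarily near the origin, with $f(0,w)<f(0)$. This contradicts Lemma 4.1(a).

(c) Choose multipliers with $J_+$ minimal. Then the $Dh_i(x)$ and the $Dg_j(x)$, $j\in J_+$, are independent, since a dependence would allow us to reduce $J_+$. Raise the other $g_j$ slightly near $x$, so that LICQ holds and $J_0=J_+$. Add $\varepsilon|\cdot-x|^2$ to $f$ near $x$, so that $D^2L(x)$ becomes nonsingular on $T(J_0)$. Now apply Theorem 1.5(i) and part (b). □

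*Proof of necessity.* Let $P$ be structurally stable. Let $\mathcal O$ be the set of problems $P+\delta$ with $\delta$ supported in $B$ and $\|\delta\|_{C^2}<\varepsilon_0$. For small $\varepsilon_0$, all of them are equivalent to $P$ and have their feasible sets in $\frac12B$. So they all have the same number $N$ of essential points.

*Step 1: $N$ is finite.* Approximate $P$ on $\overline B$ by smooth data $(f,H,G)$. By Sard's theorem there are arbitrarily small $(a,b,d)$ such that, for every $\tilde J\subset J$:

- $(b,d_{\tilde J})$ is a regular value of $(H,G_{\tilde J})$;
- $(a,b,d_{\tilde J})$ is a regular value of
$$(x,\lambda,\mu)\mapsto\big(Df(x)-\lambda^TDH(x)-\mu^TDG_{\tilde J}(x),\ H(x),\ G_{\tilde J}(x)\big).\tag{5.1}$$

Cutting off the perturbation, we get a problem in $\mathcal O$ that equals $(f-a\cdot x,H-b,G-d)$ on $\frac12B$. It satisfies LICQ, so its FJ points are KT points.

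If there were infinitely many, some sequence of distinct ones with a common active set $\tilde J$ would converge. By LICQ their multipliers would converge too. But the preimage of a regular value under (5.1) is discrete. So $N<\infty$ by Lemma 5.2(a).

*Step 2: every problem in $\mathcal O$ satisfies MFCQ.* Suppose that one of them violates MFCQ at a feasible point $x$. After a small perturbation near $x$, its active constraints can be listed as $c_0,\dots,c_r$, with $Dc_1(x),\dots,Dc_r(x)$ independent and

$$Dc_0(x)+\sum_{i=1}^ra_iDc_i(x)=0.\tag{5.2}$$

Moreover, we can arrange that $a_i>0$ whenever $c_i$ is an inequality constraint, and that $c_0$ is an inequality constraint unless none is active.

To see this, suppose first that $DH(x)$ has rank less than $m$. Raise all $g_j$ near $x$. Then perturb $DH(x)$ to rank exactly $m-1$, keeping one linear relation. If instead $DH(x)$ has rank $m$, take a nontrivial relation (1.1) with $\mu_0=0$ and minimal support of $\mu$. Raise the $g_j$ outside that support, and let $c_0$ be one of those inside it.

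Use coordinates $(u,y)$ centred at $x$, with $u_i=c_i$ for $1\le i\le r$.

*Case 1: $y$ is absent.* Then $r=n$, so $c_0$ is an inequality constraint. By (5.2), $x$ is isolated in the feasible set, and therefore $(f(x),x)$ is essential. Lowering $c_0$ slightly near $x$ deletes $x$ from the feasible set and changes nothing else. This reduces the finite number $N$, a contradiction.

*Case 2: $y$ is present.* Put $q(y)=c_0(0,y)$, so that $q(0)=0$ and $Dq(0)=0$. After another small perturbation, $A=D^2q(0)$ is nonsingular and $b=D_yf(0)$ satisfies $\gamma:=bA^{-1}b^T\ne0$.

Consider an FJ point of the problem with $c_0$ replaced by $c_0+\varepsilon$, lying in a small closed neighbourhood $\overline U$ of $x$. Below, $o(1)$ refers to shrinking $U$ and is uniform in $\varepsilon$.

The multiplier of $c_0$ is nonzero, because $Df,Dc_1,\dots,Dc_r$ are independent on $\overline U$. So $c_0+\varepsilon=0$ at this point, and

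$$\nu\,Df=Dc_0+\sum_ia_i'Dc_i$$

for some numbers $\nu$ and $a_i'$. The $y$-components give $\nu=o(1)$, and then the $u$-components give $a_i'=a_i+o(1)$. Hence all the $c_i$, $i\ge1$, are active, that is, $u=0$. Now $Dq(y)=\nu(b+o(1))$, and so

$$y=\nu\big(A^{-1}b^T+o(1)\big),\qquad -\varepsilon=q(y)=\tfrac12\nu^2\big(\gamma+o(1)\big).$$

Fix $U$ small. For $\varepsilon=0$, the only FJ point in $\overline U$ is $x$. For $\varepsilon\gamma>0$ there is none.

Let $\chi$ be a cutoff supported in $U$ and equal to $1$ near $x$. We compare two perturbations in $\mathcal O$.

- Replace $c_0$ by $c_0+\varepsilon\chi$, with $\varepsilon$ small and $\varepsilon\gamma>0$. By the above and (F2), there is no FJ point in $\overline U$. So no essential point lies over $U$.
- Replace $c_0$ by $c_0+\varepsilon\chi\cdot(f-f(x))$, with $\varepsilon>0$ small. By (5.2), $x$ becomes a KT point, and LICQ holds there since $b\neq0$. By Lemma 5.2(c), a further perturbation inside $U$ produces an essential point over $U$.

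The two problems agree outside a compact subset of $U$. Their numbers of essential points therefore differ, a contradiction. This proves C1.

*Step 3: counting KT points.* By Step 2 and Lemma 5.2(a), each problem in $\mathcal O$ has at least $N$ KT points. If one had $N+1$, Lemma 5.2(c), applied with disjoint supports, would give $N+1$ essential points. Hence:

$$\text{Each problem in }\mathcal O\text{ has exactly }N\text{ KT points, and all of them give essential points.}\tag{5.3}$$

Add small constants to $f$ near the KT points of $P$, so that their values become distinct. By (5.3), the new problem has $N$ essential levels. So does the equivalent problem $P$. This proves C3.

Finally, let $\bar x$ be a KT point of $P$. Choose $\bar\rho$ so that $\overline{B(\bar x,\bar\rho)}$ lies in $B$ and contains no other KT point. Given $\rho\in(0,\bar\rho]$, take a cutoff $\chi$ supported in $B(\bar x,\rho)$ and equal to $1$ on $B(\bar x,\rho/2)$.

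Let $\tilde P$ be sufficiently close to $P$ on $B(\bar x,\bar\rho)$. Then $P'=P+\chi\cdot(\tilde P-P)$ belongs to $\mathcal O$. By (F2), neither $\tilde P$ nor $P'$ has a KT point in $B(\bar x,\bar\rho)\setminus B(\bar x,\rho/2)$. Outside $B(\bar x,\bar\rho)$, the KT points of $P'$ are the other $N-1$ KT points of $P$. By (5.3), $P'$ has exactly one KT point in $B(\bar x,\rho/2)$, where it coincides with $\tilde P$. So $\bar x$ is strongly stable. This proves C2 and completes the proof of the Main Theorem. □
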